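\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dTV}{d_{\rm TV}}

\title{The Choice of Norm for Multivariate Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The angular measure of a regularly varying vector is defined only after a norm has been chosen. Wan and Davis found that this choice can drastically change the threshold needed for estimation, and left its effect open. For tail index one we determine the worst-case effect of every monotone norm in every dimension. Let $\kappa$ be the largest $k$ for which $k$ nonnegative unit vectors can have a componentwise maximum of norm at least $k/2$. The fraction of a max-stable sample that can safely be treated as extreme is of order $1/\log\kappa$. No other method avoids this loss: the minimax error for Lipschitz integrals of the angular measure is of order $\min\{1,\sqrt{(\log\kappa)/N}\}$, with constants free of the norm and the dimension. Here $N=n$ for max-stable data, and $N\asymp n^{2\beta/(2\beta+1)}$ when normalized maxima converge at rate $\beta$. For the $L_p$-norms we find the minimax rate for every tail index other than two. In particular, for the $L_{0.2}$ quasi-norm considered by Wan and Davis the rate is $n^{-1/5}$, already for bivariate max-stable data. The upper bounds use an unbiased statistic built from pairwise maxima. The lower bounds use linear codes to hide one extreme event among many moderate ones.

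\medskip\noindent
{\em Keywords:} angular measure, choice of norm, minimax rate, multivariate regular variation, threshold selection.
\end{abstract}

\section{Introduction}

Inference on the joint tail of a heavy-tailed vector $X\in[0,\infty)^d$ usually begins with the polar coordinates $(R,\Theta)=(\|X\|,X/\|X\|)$. If $X$ is regularly varying with index $\alpha$, then $\P(\Theta\in\cdot\mid R>r)$ has a weak limit $S$ as $r\to\infty$. This angular measure is commonly estimated from the angles of the observations whose radii exceed a threshold. Regular variation does not depend on the norm, and the angular measures of any two norms determine each other. The norm is therefore often chosen for convenience.

\citet{WD} showed that in finite samples the choice matters. They selected thresholds by testing the independence of $R$ and $\Theta$. For bivariate logistic data close to independence, their procedure retained $12\%$ of the sample under the $L_5$-norm and $5\%$ under the $L_1$-norm, and found no acceptable threshold under the $L_{0.2}$ quasi-norm. They left the choice of norm as a research problem. Their experiment raises two questions. Which property of a norm determines how much of the sample can be used? And is the loss peculiar to threshold methods, or does it affect every estimator?

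Earlier work gives limit laws and upper bounds for a given norm. \citet{EdHP} and \citet{ES} proved asymptotic normality of bivariate estimators, the latter for all $L_p$-norms. \citet{CJLSS} obtained concentration bounds in higher dimensions, and in their simulations the $L_1$-norm behaved differently from the $L_2$- and $L_\infty$-norms. \citet{DL} studied a grouping estimator on general cones. For max-stable data, \citet{GS} estimated the Pickands function, an integral transform of $S$, at rate $n^{-1/2}$ in fixed dimension. \citet{MJ} examined how the coordinate system affects angular-radial models. We know of no earlier lower bound that separates one norm from another in this problem.

In this paper we answer both questions in the worst-case sense. For the standard index $\alpha=1$, the only relevant feature of a monotone norm is the integer
\begin{equation}\label{eq:kappa}
\kappa=\max\{k:\ \|x_1\vee\dots\vee x_k\|\ge k/2\text{ for some }x_1,\dots,x_k\ge0\text{ with }\|x_i\|\le1\},
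\end{equation}
where $\vee$ is the componentwise maximum. It measures the dimension of the largest approximate copy of $L_1$ inside the norm. The norm divides the effective sample size by $\log\kappa$, both for threshold methods (Theorem~\ref{thm:bias}) and for the best possible estimator (Theorem~\ref{thm:main}). Thus the $L_p$-norms with fixed $p>1$ incur no cost in the dimension, while the sum norm costs a factor $\log d$. For $p<1$ the factor is $d^{1/p-1}$, and for $p<1/2$ the exponent of the sample size deteriorates as well (Theorem~\ref{thm:lp}).

Section~\ref{sec:setup} describes the model and Section~\ref{sec:pair} constructs the estimator. The minimax rates are stated in Section~\ref{sec:theory} and the result on thresholds in Section~\ref{sec:threshold}. Section~\ref{sec:examples} gives examples and returns to the experiment above, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendices.

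\section{Regular variation and problem set-up}\label{sec:setup}

Throughout, $d\ge2$ and the norm is {\em monotone}: $\|x\|\le\|y\|$ whenever $|x_j|\le|y_j|$ for all $j$. Let $\mathbb S=\{\theta\ge0:\|\theta\|=1\}$, and let $\mathcal L$ be the set of functions $f:\mathbb S\to[-1,1]$ with $|f(\theta)-f(\theta')|\le\|\theta-\theta'\|$. We write $S(f)=\int f\,dS$ and $V=R^\alpha$. The index $\alpha>0$ is known.

A vector is {\em max-stable with index $\alpha$} if it has the representation \citep{dH}
\begin{equation}\label{eq:rep}
X\overset d=\bigvee_{i\ge1}(m/\Gamma_i)^{1/\alpha}\Theta_i .
\end{equation}
Here $m>0$, $\Gamma_1<\Gamma_2<\cdots$ form a unit-rate Poisson process, and the $\Theta_i$ are iid with law $S$, independent of the $\Gamma_i$. The class of such laws does not depend on the norm, although $m$ and $S$ do. If $X'$ is an independent copy of $X$, then
\begin{equation}\label{eq:stable}
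X\vee X'\overset d=2^{1/\alpha}X,\qquad \lim_{t\to\infty}t\,\E[f(\Theta);V>t]=mS(f),\quad f\in\mathcal L .
\end{equation}
For bounded iid vectors $W_i\ge0$, $W_i\ne0$, the vector $\bigvee_i\Gamma_i^{-1/\alpha}W_i$ is max-stable with $mS(f)=\E[\|W_1\|^\alpha f(W_1/\|W_1\|)]$. The measure $mS$ is additive under maxima of independent vectors. See \citet{Res} for background.

To compare norms we need a class of distributions defined without reference to a norm. Let $\dTV$ be the total variation distance and $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $\beta>0$ and $A\ge0$, let $\mathcal P(\alpha,\beta,A)$ consist of the laws on $[0,\infty)^d$ for which there are a max-stable law $G$ with index $\alpha$ and constants $t_b>0$ such that iid observations satisfy
\begin{equation}\label{eq:class}
\dH\big(\text{law of }(X_1\vee\dots\vee X_b)/t_b,\ G\big)\le Ab^{-\beta}\qquad\text{for all }b\ge1 .
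\end{equation}
Such a law is regularly varying and has the same angular measure as $G$. Condition \eqref{eq:class} is a second-order condition of the kind studied in \citet[Chapter 5]{Reiss}. For instance, independent Pareto coordinates satisfy it with $\beta=1$ and $A$ of order $\sqrt d$. The case $A=0$ gives exactly the max-stable laws.

For an iid sample of size $n$, define the minimax error
\[
\mathcal R_n=\sup_{f\in\mathcal L}\ \inf\Big\{\epsilon>0:\ \text{some estimator }\hat s\text{ has }\sup_{\mathcal P(\alpha,\beta,A)}\P\big(|\hat s-S(f)|>\epsilon\big)\le\tfrac14\Big\},
\]
and put
\begin{equation}\label{eq:N}
b_n=\max\{1,(A^2n)^{1/(2\beta+1)}\},\qquad N=n/b_n .
\end{equation}

\section{Pairwise maxima}\label{sec:pair}

In this section $X_1,\dots,X_n$ are iid and max-stable. For $u\ge0$ and $f\in\mathcal L$, set $F_u(0)=0$ and
\[
F_u(x)=(\|x\|^\alpha-u)_+\,f(x/\|x\|),\qquad h_u(x,y)=F_u(x)+F_u(y)-F_{2u}(x\vee y).
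\]
Define
\[
U_u(f)=\binom n2^{-1}\sum_{i<j}h_u(X_i,X_j),\qquad \hat S_u(f)=\frac{U_u(f)}{U_u(1)} .
\]
The ratio is truncated to $[-1,1]$, and is set to zero if $U_u(1)\le0$. Its accuracy depends on
\[
\mu=\inf\{t:\P(V\le t)\ge1/2\},\qquad \tau=\mu/m .
\]
The ratio $\tau$ compares the size of a typical observation with that of the largest term in \eqref{eq:rep}. Since $\P(V\le t)\le e^{-m/t}$, we have $\tau>1$. Let $\psi(x)=1$ for $x>1$, and for $0<x\le1$ let
\[
\psi(x)=\begin{cases}x^{1/2},&\alpha<2,\\ \{x\log(e/x)\}^{1/2},&\alpha=2,\\ x^{1/\alpha},&\alpha>2.\end{cases}
\]

\begin{theorem}\label{thm:est}
Let $n\ge4$ and $f\in\mathcal L$. The following hold with $C$ depending only on $\alpha$.
\begin{enumerate}
\item For every $u\ge0$, $\ \E U_u(f)=2\log2\cdot mS(f)$.
\item If $u\ge22^\alpha\mu$, then $\E|\hat S_u(f)-S(f)|\le C\psi(u/(mn))$.
\item Take $u$ to be $22^\alpha$ times the upper quartile of $V_1,\dots,V_{\lfloor n/2\rfloor}$, and compute $\hat S_u$ from the remaining observations. Then $\E|\hat S_u(f)-S(f)|\le C\psi(\tau/n)$.
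\item If $\alpha=1$, then $\E|\hat S_0(f)-S(f)|\le C\sqrt{\tau/n}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:est}. Part 1 may look paradoxical, because $F_{2u}(X\vee X')$ has the law of $2F_u(X)$. But these variables need not be integrable, and the mean of $h_u$ records their tail constant. The same mechanism underlies the formulas for tail constants in implicit renewal theory \citep{Goldie,JO}. The estimator in part 4 has no tuning parameter.

\section{Theoretical results}\label{sec:theory}

A componentwise maximum in $\R^d$ is determined by at most $d$ of its terms, so the integer in \eqref{eq:kappa} satisfies $2\le\kappa\le2d$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha=1$. For every $d\ge2$, every monotone norm on $\R^d$, every $A\ge0$ and every $n\ge1$,
\[
c\,\min\Big\{1,\sqrt{\frac TN}\Big\}\le\mathcal R_n\le C\min\Big\{1,\sqrt{\frac TN}\Big\},\qquad T=\log_2\kappa .
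\]
The constant $C$ is absolute, and $c>0$ depends only on $\beta$.
\end{theorem}

For the $L_p$-norms we can treat all tail indices. Put
\[
T_{\alpha,p}(d)=\begin{cases}1,&p>\alpha,\\ \log_2d,&p=\alpha,\\ d^{\alpha/p-1},&p<\alpha.\end{cases}
\]

\begin{theorem}\label{thm:lp}
Let $\alpha>0$, let the norm be $L_p$ with $1\le p\le\infty$, and let $T=T_{\alpha,p}(d)$. For all $d\ge2$, $A\ge0$ and $n\ge1$,
\[
c\,\min\{1,T/N\}^{\min(1/2,\,1/\alpha)}\le\mathcal R_n\le C\psi(T/N),
\]
where $c,C>0$ depend only on $\alpha,p,\beta$. The two bounds have the same order unless $\alpha=2$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The upper bounds are attained by applying Theorem~\ref{thm:est} to block maxima, with a block size that does not depend on the norm. The geometry enters through the next proposition.

\begin{proposition}\label{prop:tau}
In the setting of either theorem, every max-stable law with index $\alpha$ has $\tau\le CT$.
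\end{proposition}

\begin{remark}
The proof of Proposition~\ref{prop:tau} borrows the submultiplicativity argument that links stable type to the absence of $L_1$-subspaces in Banach space theory; see \citet{MP} and \citet[Chapter 9]{LT}. A large value of $\tau$ means only that the moderate terms in \eqref{eq:rep} can outweigh the largest one in norm. An estimator might still recover the direction of that term from the pattern of the coordinates. Our lower bound excludes this by using the coset coding of \citet{Wyner} on about $\log\kappa$ scales at once.
\end{remark}

\section{Threshold selection}\label{sec:threshold}

The same number $T$ governs the usual estimator based on exceedances. For $0<\pi\le1/2$, define the worst-case bias
\[
\mathcal B(\pi)=\sup\big|\E[f(\Theta)\mid R>r]-S(f)\big| .
\]
The supremum is over $f\in\mathcal L$, over max-stable laws with index $\alpha$, and over thresholds $r$ with $\P(R>r)\le\pi$.

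\begin{theorem}\label{thm:bias}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:lp}, let $0<q<1$ with $q\le1/\alpha$. Then
\[
c\,\min\{1,T\pi\}^{1/\alpha}\le\mathcal B(\pi)\le C\min\{1,T\pi\}^{q}.
\]
The constants depend only on $q$ in the first setting, and on $q,\alpha,p$ in the second.
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The bias is uniformly small if and only if the retained fraction $\pi$ is small compared with $1/T$. For $\alpha>1$ one may take $q=1/\alpha$, and the bounds then have the same order.

\section{Illustration}\label{sec:examples}

\subsection{Some common norms}

Let $\alpha=1$. Under the $L_p$-norm the maximum of $k$ unit vectors has norm at most $\min(k,d)^{1/p}$, and this value is attained. Hence
\[
\kappa=\big\lfloor\min\{2^{p/(p-1)},\,2d^{1/p}\}\big\rfloor,\qquad \log\kappa\asymp\min\Big\{\frac p{p-1},\,\log d\Big\},
\]
uniformly in $1\le p\le\infty$ and $d\ge2$. If the norm is the sum of the $s$ largest absolute coordinates, the corresponding value is $\min(k,s)$. Then $\kappa=2s$, whatever the dimension.

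\subsection{The experiment of Wan and Davis}

Let $X$ be max-stable with index one and let $0<p<1$. The vector $(X_1^p,\dots,X_d^p)$ is max-stable with index $1/p$. Its $L_1$-radius is $\|X\|_p^p$, and its angle has coordinates $X_j^p/\sum_iX_i^p$. These are the exceedance regions and the angular variable that \citet{WD} use for the $L_p$ quasi-norm. Theorem~\ref{thm:lp}, applied with the $L_1$-norm and index $1/p$, gives the last two rows of the following table. The entries are orders of magnitude for fixed $p$, with errors capped at one.

\begin{center}
\begin{tabular}{ccc}
\hline
radius $L_p$ & usable fraction $1/T$ & minimax error, max-stable data\\
\hline
$p>1$ & $1$ & $n^{-1/2}$\\
$p=1$ & $1/\log d$ & $\{(\log d)/n\}^{1/2}$\\
$1/2<p<1$ & $d^{1-1/p}$ & $(d^{1/p-1}/n)^{1/2}$\\
$p<1/2$ & $d^{1-1/p}$ & $d^{1-p}\,n^{-p}$\\
\hline
\end{tabular}
\end{center}

For $d=2$ and $p=0.2$, the worst-case bias is of order $\pi^{1/5}$, and no estimator improves uniformly on $n^{-1/5}$. The least favourable laws in our proof have angular measures concentrated within $O(n^{-1/5})$ of the axes. These are worst-case statements and do not describe the logistic family in particular. They do agree with the observation of Wan and Davis that the effect of the norm is most visible near asymptotic independence.

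\section{Discussion}\label{sec:discussion}

Angular measures for different norms are equivalent as parameters, but they are not equally easy to estimate. If the application leaves the norm free, our results favour one with bounded $\kappa$, such as $L_2$ or $L_\infty$ on the unit Fr\'echet scale. If the application prescribes the norm, Theorem~\ref{thm:main} gives its cost.

Several questions remain. At $\alpha=2$ the bounds in Theorem~\ref{thm:lp} differ by the square root of a logarithm. For $\alpha>1$ we have matching bounds only for the $L_p$-norms. We have assumed independent observations with a known common tail index, so margins standardized by ranks are not covered. Finally, when $A>0$ our block size uses $A$ and $\beta$, and we have not addressed adaptation to them.

\appendix

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

By rescaling, assume $m=1$, so that $\mu=\tau>1$. Constants in this appendix depend only on $\alpha$. We first show that the tail of $R$ has its asymptotic order beyond a fixed multiple of the median. Write $R^*=\|\bigvee_{i\ge2}\Gamma_i^{-1/\alpha}\Theta_i\|$.

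\begin{lemma}\label{lem:tail}
If $r\ge11\mu^{1/\alpha}$, then $\P(R>r)\le Cr^{-\alpha}$ and $\P(R^*>r)\le Cr^{-2\alpha}$.
\end{lemma}

\begin{proof}
We have $R\le\zeta_0+\zeta_1$ and $R^*\le\zeta_0+\zeta_2$, where
\[
\zeta_0=\Big\|\bigvee_{\Gamma_i\ge1}\Gamma_i^{-1/\alpha}\Theta_i\Big\|,\qquad
\zeta_j=\sum_{i\ge j,\ \Gamma_i<1}\Gamma_i^{-1/\alpha},\quad j=1,2 .
\]
Given their number $\nu$, which is Poisson with mean one, the points in $(0,1)$ are iid uniform. If $\zeta_j>r/2$, then at least $j$ of them are below $(2\nu/r)^\alpha$. Hence
\[
\P(\zeta_j>r/2)\le\E[\nu^j(2\nu/r)^{j\alpha}]\le Cr^{-j\alpha},\qquad j=1,2.
\]

To bound $\zeta_0$, consider independent vectors $W_1,\dots,W_k\ge0$ of norm at most one. Put $z=\bigvee_iW_i$ and $Z=\|z\|$, and let $Z^{(i)}$ be the norm with $W_i$ omitted. Then $0\le Z-Z^{(i)}\le1$. By monotonicity there is $w\ge0$ of dual norm one with $\langle w,z\rangle=Z$. Assign each coordinate $j$ to an index $i$ attaining $z_j$. Then $Z-Z^{(i)}$ is at most the sum of $w_jz_j$ over the coordinates assigned to $i$, so $\sum_i(Z-Z^{(i)})\le Z$. These two properties say that $Z$ is self-bounding, and by \citet[Theorem 6.12]{BLM},
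\[
\log\E e^{\lambda Z}\le(e^\lambda-1)\E Z\qquad\text{for all }\lambda\in\R.
\]
Taking $\lambda=\pm1$ gives $\E e^Z\le(\E e^{-Z})^{-e}$.

Apply this to $W_i=(kU_i)^{-1/\alpha}\Theta_i\one\{kU_i\ge1\}$, with $U_i$ iid uniform on $(0,1)$. The ordered values of $kU_i$ are distributed as $(k\Gamma_i/\Gamma_{k+1})_{i\le k}$, so $Z\to\zeta_0$ in law as $k\to\infty$. Since $\zeta_0\le R$, we have $\P(\zeta_0\le\mu^{1/\alpha})\ge1/2$. Fatou's lemma now gives
\[
\E e^{\zeta_0}\le(\E e^{-\zeta_0})^{-e}\le2^e\exp(e\mu^{1/\alpha}).
\]
As $4e<11$, it follows that $\P(\zeta_0>r/2)\le2^ee^{-r/4}$. Both claims follow.
\end{proof}

Next we bound the kernel. Put $q=\min(1/\alpha,3/4)$. Let $x,y\ge0$ with $x\ne0$, and let $z=x\vee y$. Since $0\le z-x\le y$,
\begin{equation}\label{eq:angle}
0\le\|z\|-\|x\|\le\|y\|,\qquad\Big\|\frac z{\|z\|}-\frac x{\|x\|}\Big\|\le\frac{2\|y\|}{\|x\|}.
\end{equation}
Consequently, for every $u\ge0$,
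\begin{equation}\label{eq:incr}
|F_u(x\vee y)-F_u(x)|\le C\|y\|\|x\|^{\alpha-1}\qquad\text{if }\|y\|\le\|x\| .
\end{equation}
Let $V_-\le V_+$ be the ordered values of $\|X\|^\alpha$ and $\|X'\|^\alpha$, and put $\Delta_u=F_u(X)+F_u(X')-F_u(X\vee X')$. From \eqref{eq:incr}, $|F_u(y)|\le\|y\|^\alpha$ and $|F_u-F_{2u}|\le u$ we obtain
\begin{equation}\label{eq:kernel}
|\Delta_u|\le CV_-^qV_+^{1-q},\qquad |h_u(X,X')|\le C\big(u+V_-^qV_+^{1-q}\big)\one\{V_+>2^{-\alpha}u\}.
\end{equation}
The indicator may be included because all three terms of $h_u$ vanish when $V_+\le2^{-\alpha}u$. These bounds are integrable, since $V$ has all moments of order less than one.

\begin{proof}[Proof of part 1]
For $v>u$ the function $F_u-F_v$ is bounded. By \eqref{eq:stable}, $(F_{2u}-F_{2v})(X\vee X')$ has the law of $2(F_u-F_v)(X)$. Hence $\E h_u=\E h_v$. Moreover,
\[
\E h_v=2\E(F_v-F_{2v})(X)+\E\Delta_{2v}=2\int_v^{2v}\E[f(\Theta);V>t]\,dt+\E\Delta_{2v}.
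\]
As $v\to\infty$, the integral tends to $S(f)\log2$ by \eqref{eq:stable}. Also $\E\Delta_{2v}\to0$ by \eqref{eq:kernel} and dominated convergence.
\end{proof}

\begin{proof}[Proof of part 2]
Considering separately the cases $U_u(1)\ge\log2$ and $U_u(1)<\log2$ gives
\begin{equation}\label{eq:ratio}
|\hat S_u(f)-S(f)|\le C|U_u(f)-\E U_u(f)|+C|U_u(1)-\E U_u(1)| .
\end{equation}
It therefore suffices to bound $\E|U_u(f)-\E U_u(f)|$. We may assume $s:=n/u\ge1$.

Put $Y=\max(1,V/u)$ and $I=\one\{V>2^{-\alpha}u\}$, and define $Y',I',Y_\pm,I_+$ likewise. By Lemma~\ref{lem:tail}, $\E I\le C/u$ and $\P(Y>t)\le C/(ut)$ for $t\ge1$. Integration gives, for $t\ge1$,
\[
\E Y^q\le C,\qquad\E[IY^{1-q};Y\ge t]\le\frac{C}{ut^q},\qquad\E[IY^{2-2q};Y\le s]\le\frac{CJ}u,
\]
where $J=1+\int_1^st^{-2q}dt$. By \eqref{eq:kernel}, $|h_u|\le CuY_-^qY_+^{1-q}I_+$. The truncated kernel $\bar h=h_u\one\{Y_+\le s\}$ thus satisfies $\E|h_u-\bar h|\le Cs^{-q}$. Splitting according to which observation is larger,
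\begin{align*}
|\E[\bar h\mid X]|&\le CuIY^{1-q}\one\{Y\le s\}+CuY^q\,\E[I'Y'^{\,1-q};Y'\ge Y\mid X]\\
&\le CuIY^{1-q}\one\{Y\le s\}+C .
\end{align*}
Hence $\E(\E[\bar h\mid X])^2\le CuJ$. Since $Y_-^{2q}\le s^qY_-^q$ on $\{Y_+\le s\}$, we also have $\E\bar h^2\le Cs^quJ\le CnuJ$. By Hoeffding's variance formula, the $U$-statistic with kernel $\bar h$ has variance at most
\[
\frac4n\E(\E[\bar h\mid X])^2+\frac2{n(n-1)}\E\bar h^2\le\frac{CJ}s .
\]
Therefore $\E|U_u(f)-\E U_u(f)|\le C(s^{-q}+\sqrt{J/s})\le C\psi(1/s)$.
\end{proof}

\begin{proof}[Proof of part 3]
We have $\P(V<\mu)\le1/2$, and Lemma~\ref{lem:tail} gives a constant $C_1$ with $\P(V>C_1\mu)\le1/8$. By Hoeffding's inequality, the upper quartile lies in $[\mu,C_1\mu]$ except with probability $2e^{-cn}$. Condition on the first half of the sample and apply part 2. The exceptional event contributes at most $4e^{-cn}\le C\psi(\tau/n)$.
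\end{proof}

\begin{proof}[Proof of part 4]
Take $u=22\mu$ and $\Phi(x)=F_0(x)-F_u(x)=\min(\|x\|,u)f(x/\|x\|)$. Then
\[
(h_0-h_u)(X,X')=\Phi(X)+\Phi(X')-2\Phi\big((X\vee X')/2\big).
\]
This kernel has mean zero and variance at most $16\var\Phi(X)$. We have $|\Phi(x\vee y)-\Phi(x)|\le C\min(\|y\|,u)$. Indeed, the bound by $u$ is immediate, and the bound by $\|y\|$ follows from \eqref{eq:incr} if $\|y\|\le\|x\|$ and from $|\Phi(\cdot)|\le\|\cdot\|$ otherwise.

The Poincar\'e inequality \citep[Theorem 18.7]{LP} bounds the variance of a square-integrable Poisson functional by the expected squared effect of adding one point, integrated against the intensity. The terms of \eqref{eq:rep} have intensity $r^{-2}dr\,S(d\theta)$ in polar coordinates, so
\[
\var\Phi(X)\le C\int_0^\infty\min(r,u)^2r^{-2}dr\le Cu .
\]
Thus $\E|U_0(f)-U_u(f)|\le C\sqrt{u/n}$. Combine this with the bound on $U_u$ from part 2 and with \eqref{eq:ratio} at $u=0$.
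\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:lp}}\label{app:main}

We use the standard inequalities $\dTV\le\dH$, $\dH^2\le\chi^2$ and $4\dTV^2\le\chi^2$. The quantity $\dH^2$ is jointly convex and is subadditive over products. Neither distance increases when the same random map is applied to both laws.

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
Take $m=1$. By the strong law there is an absolute $c_0>0$ such that, with probability at least $1/2$, $\Gamma_i\ge c_0i$ for all $i$. It suffices to show $V\le CT$ on this event.

Let $\alpha=1$, and let $\Lambda(k)$ be the largest norm of a maximum of $k$ nonnegative vectors of norm at most one. Then $\Lambda$ is nondecreasing, $\Lambda(k)\le k$ and $\Lambda(kk')\le\Lambda(k)\Lambda(k')$. With $K=\kappa+1$ we have $\Lambda(K)<K/2$. For $l\ge0$ and $j=\lfloor l/\log_2K\rfloor$, it follows that
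\[
\Lambda(2^l)\le\lceil2^l/K^j\rceil(K/2)^j\le2^{l+1-j}.
\]
Grouping the terms of \eqref{eq:rep} with $2^l\le i<2^{l+1}$ gives
\[
R\le c_0^{-1}\sum_{l\ge0}2^{-l}\Lambda(2^l)\le4c_0^{-1}\lceil\log_2K\rceil\le C\log_2\kappa .
\]

For the $L_p$-norm with $p<\infty$, at most $d$ terms determine the maximum in \eqref{eq:rep}. Hence $R^p\le\sum_{i\le d}(c_0i)^{-p/\alpha}$, which gives $V\le CT_{\alpha,p}(d)$. For $p=\infty$ we have $V=1/\Gamma_1$.
\end{proof}

If $N<404$, the upper bounds follow from $\mathcal R_n\le1$. Otherwise put $b=\lceil100b_n\rceil$ and form $n'=\lfloor n/b\rfloor\ge\max(4,N/202)$ maxima over disjoint blocks of size $b$. After division by $t_b$, their joint law differs from $G^{\otimes n'}$ in total variation by at most
\[
\sqrt{n'}\,Ab^{-\beta}\le(b_n/b)^{\beta+1/2}\le1/10 .
\]
Apply to these maxima the estimator in part 3 of Theorem~\ref{thm:est}, or the one in part 4 if $\alpha=1$. Both are scale invariant, so $t_b$ need not be known. Under $G^{\otimes n'}$, the mean error is at most $C\psi(T/N)$ by Proposition~\ref{prop:tau}. By Markov's inequality, the error under the actual law exceeds $10C\psi(T/N)$ with probability at most $1/5$. This proves both upper bounds.

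\subsection{Reduction to an $L_p$-norm}

In both theorems there are nonnegative vectors $v_0,\dots,v_D$ with disjoint supports, where $D\ge1$, such that
\begin{equation}\label{eq:embed}
\tfrac14\|a\|_p\le\Big\|\sum_ja_jv_j\Big\|\le\|a\|_p\quad\text{for all }a\in\R^{1+D},\qquad T_{\alpha,p}(D+1)\ge cT .
\end{equation}
For Theorem~\ref{thm:lp}, take the coordinate vectors.

For Theorem~\ref{thm:main}, put $p=1$. If $\kappa\le3$, take two coordinate vectors scaled to have norm one. Otherwise take $x_1,\dots,x_\kappa$ as in \eqref{eq:kappa}. Keep each coordinate in only one of the vectors that attain its maximum, and set it to zero in the others. The supports are now disjoint, $\|x_i\|\le1$, and $\|\sum_ix_i\|\ge\kappa/2$. Choose $w\ge0$ of dual norm one with $\sum_i\langle w,x_i\rangle\ge\kappa/2$. Each term is at most one, so at least $\kappa/3$ terms are at least $1/4$. Call the corresponding vectors $v_j$. Then
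\[
\Big\|\sum_ja_jv_j\Big\|=\Big\|\sum_j|a_j|v_j\Big\|\ge\sum_j|a_j|\langle w,v_j\rangle\ge\tfrac14\|a\|_1,
\]
and \eqref{eq:embed} follows.

The map $a\mapsto\sum_ja_jv_j$ is linear and injective, and it commutes with maxima. It therefore preserves max-stability and distances between laws. From now on we identify its range with $\R^{1+D}$, on which $\frac14\|\cdot\|_p\le\|\cdot\|\le\|\cdot\|_p$. Constants may depend on $\alpha,p,\beta$.

\subsection{Hiding a direction}

We need the following form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:code}
For every $M\ge1$ there are a linear code $\mathcal C_+\subset\mathbb F_2^M$ and a coset $\mathcal C_-$ of it with two properties. Any word of $\mathcal C_+$ differs from any word of $\mathcal C_-$ in more than $M/10$ places. Every nonzero word of the dual code $\mathcal C_+^\perp$ has weight greater than $M/10$.
\end{lemma}

\begin{proof}
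A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. Let $\mathcal D$ be a maximal subspace whose nonzero words all have weight greater than $M/10$. By maximality, the balls centred in $\mathcal D$ cover $\mathbb F_2^M$, so $|\mathcal D|\ge2^{0.53M}$. Thus $\mathcal C_+=\mathcal D^\perp$ has at most $2^{0.47M}$ words. The balls centred in $\mathcal C_+$ cover at most $2^{0.94M}$ points and so miss some $z$. Take $\mathcal C_-=z+\mathcal C_+$.
\end{proof}

The next lemma is the main step. It provides two well-separated families of directions that can hardly be distinguished against an independent background until the radius reaches order $T^{1/\alpha}$.

\begin{lemma}\label{lem:hide}
There are an integer $1\le D'\le D$ and random vectors $\xi_+,\xi_-\in[0,\infty)^{D'}$ with $\|\xi_\pm\|_p\le1$ such that the following hold.
\begin{enumerate}
\item Any value of $\xi_+$ and any value of $\xi_-$ are at $L_p$-distance at least $1/80$.
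\item Let $B$ be independent of $\xi_\pm$, with $D'$ iid coordinates satisfying $\P(B_j\le x)=\exp(-x^{-\alpha}/D')$. For $\gamma>0$, let $\delta(\gamma)$ be the total variation distance between the laws of $B\vee\gamma^{-1/\alpha}\xi_+$ and $B\vee\gamma^{-1/\alpha}\xi_-$. Then
\[
\delta(\gamma)\le C\max(1,\gamma T)^{-(2\beta+4)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a power of two $Q\ge\max\{4^\alpha,20(2\beta+4)\}$. If $p>\alpha$ or $D<2Q$, then $T$ is bounded. In that case take $D'=1$, $\xi_+=1$ and $\xi_-=0$, which give $\delta(\gamma)=e^{-\gamma}$.

Suppose now that $p\le\alpha$ and $D\ge2Q$. Let $D'$ be the largest power of two not exceeding $D$. If $p=\alpha$, let $M_l=Q^l$ for $l=1,\dots,L$, where $L$ is the largest integer with $Q^L\le D'/2$. If $p<\alpha$, let $L=1$ and $M_1=D'/2$. Put $a_l=(LM_l)^{-1/p}$. In both cases,
\begin{equation}\label{eq:layer}
M_1\ge Q,\qquad M_la_l^\alpha\le C/T .
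\end{equation}

We define $\xi_\pm$ as the maximum of $L$ independent layers. For layer $l$, divide the $D'$ coordinates into $M_l$ equal cells, and divide each cell into two halves labelled $0$ and $1$. Draw a word $z$ uniformly from the set $\mathcal C_\pm$ of Lemma~\ref{lem:code} with $M=M_l$. Independently in each cell $i$, choose a coordinate uniformly from half $z_i$ and give it the value $a_lW^{-1/\alpha}$, where $W$ is uniform on $[1,2^\alpha]$. This value lies in $[a_l/2,a_l]$. The other coordinates of the layer are zero. Then $\|\xi_\pm\|_p^p\le\sum_lM_la_l^p=1$.

{\em Separation.} Let $x$ and $y$ be values of $\xi_+$ and $\xi_-$. More than $M_l/10$ coordinates are used by layer $l$ of $x$ but not by layer $l$ of $y$. Discard those used by an earlier layer of $x$ or $y$. There are at most $2M_l/(Q-1)\le M_l/20$ of these. At each remaining coordinate, $x_j\ge a_l/2$ and $y_j\le Q^{-1/p}a_l\le a_l/4$. The remaining sets are disjoint for different $l$. Hence
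\[
\|x-y\|_p^p\ge\sum_l\frac{M_l}{20}\Big(\frac{a_l}4\Big)^p=\frac{4^{-p}}{20},
\]
which proves the first claim.

{\em One cell.} Fix $\gamma$, consider a single layer, and drop the index $l$. The variables $E_j=B_j^{-\alpha}/D'$ are standard exponential. Taking the maximum of $B_j$ and $\gamma^{-1/\alpha}aW^{-1/\alpha}$ replaces $E_j$ by $\min(E_j,\lambda W)$, where $\lambda=\gamma/(D'a^\alpha)$. If $\omega$ is the density of $W$, the likelihood ratio with respect to the standard exponential law is
\[
1+\lambda^{-1}\omega(s/\lambda)-\P(\lambda W\le s),\qquad s>0 .
\]
The $\chi^2$-divergence is therefore at most $2\|\omega\|_\infty/\lambda+2e^{-\lambda}\le C/\lambda$. Choosing the coordinate uniformly among $D'/(2M)$ positions averages independent likelihood ratios, and so divides this divergence by $D'/(2M)$. Let $g_0,g_1$ be the densities of the cell when half $0$ or half $1$ is used. Comparing each with the unperturbed cell and using \eqref{eq:layer}, we obtain
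\begin{equation}\label{eq:cell}
\dH^2(g_0,g_1)\le\frac{CM}{\lambda D'}=\frac{CMa^\alpha}\gamma\le\frac C{\gamma T}.
\end{equation}

{\em One layer.} Put $\bar g=(g_0+g_1)/2$ and $\phi=(g_0-g_1)/(g_0+g_1)$. Under $\bar g$ the function $\phi$ has mean zero and variance $\rho\le\min\{1,\dH^2(g_0,g_1)\}$. Let $\phi_i$ be its value in cell $i$. The joint density of the cells with respect to $\bar g^{\otimes M}$ is
\[
\frac1{|\mathcal C_\pm|}\sum_{z\in\mathcal C_\pm}\prod_{i=1}^M\big(1+(-1)^{z_i}\phi_i\big)=\sum_{v\in\mathcal C_+^\perp}(-1)^{\langle v,z_\pm\rangle}\prod_{i:v_i=1}\phi_i ,
\]
where $z_\pm$ is any word of $\mathcal C_\pm$. The products on the right are orthogonal. So the $\chi^2$-divergence from $\bar g^{\otimes M}$ equals
\[
\sum_{v\in\mathcal C_+^\perp\setminus\{0\}}\rho^{|v|}\le2^M\rho^{M/10}.
\]
The laws for the two signs are thus within $(2^{10}\rho)^{M/20}$ in total variation.

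{\em All layers.} Change the layers from $+$ to $-$ one at a time. At each step, taking the maximum with the other layers applies the same random map to both laws. By \eqref{eq:cell}, $\delta(\gamma)\le\sum_l\{C_1/(\gamma T)\}^{M_l/20}$ for a constant $C_1$. The $M_l$ are distinct integers, each at least $20(2\beta+4)$. Summing a geometric series proves the second claim when $\gamma T\ge2C_1$. Otherwise use $\delta\le1$.
\end{proof}

\subsection{Lower bounds}

Pad $B$ and $\xi_\pm$ with zeros so that they lie in $\R^D$. Let $|\eta|\le1/2$, $0<\epsilon\le1$ and $0<\gamma_0\le\infty$, and put $\gamma_i=\Gamma_i/\epsilon^\alpha$ for $i\ge1$. Given the Poisson process, draw independent signs with means $\eta\one\{\gamma_i<\gamma_0\}$. Let $\xi_i$ be an independent copy of $\xi_+$ or $\xi_-$ according to the $i$th sign. With $B$ independent of all these, let $P_{\eta,\gamma_0}$ be the law of
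\begin{equation}\label{eq:model}
(0,B)\vee\bigvee_{i\ge1}\Gamma_i^{-1/\alpha}(1,\epsilon\xi_i)=\Big(\Gamma_1^{-1/\alpha},\ B\vee\bigvee_{i\ge1}\gamma_i^{-1/\alpha}\xi_i\Big).
\end{equation}
The law $G_\eta=P_{\eta,\infty}$ is max-stable. Denote its angular measure by $S_\eta$. By superposition of Poisson processes, the maximum of $b$ independent vectors with law $P_{\eta,\gamma_0}$, divided by $b^{1/\alpha}$, has law $P_{\eta,b\gamma_0}$.

\medskip\noindent
{\em The angular measures are separated.} Let $\theta,\theta'$ be the directions of $(1,\epsilon x)$ and $(1,\epsilon y)$, where $x,y$ are values of $\xi_+,\xi_-$. Write $\theta=(\theta_0,\tilde\theta)$ and note that $\theta_0\ge1/2$. The identity
\[
\epsilon\theta_0(x-y)=\tilde\theta-\tilde\theta'+(\theta_0'-\theta_0)\epsilon y
\]
gives $\epsilon/160\le2\|\theta-\theta'\|_p\le8\|\theta-\theta'\|$. The directions contributed by $(0,B)$ have zeroth coordinate $0$, so they are at distance at least $1/8$ from $\theta$. Let $\mathcal A$ be the set of all the directions $\theta$, and define on the whole of $\mathbb S$
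\[
f=\big(\epsilon/1280-\operatorname{dist}(\cdot,\mathcal A)\big)_+\in\mathcal L .
\]
Then
\[
S_\eta(f)=\frac\epsilon{1280}\cdot\frac{(1+\eta)w_+}{2w_0+(1+\eta)w_++(1-\eta)w_-},
\]
where $w_\pm=\E\|(1,\epsilon\xi_\pm)\|^\alpha\in[4^{-\alpha},2^\alpha]$, and $w_0\le1$ is the constant $m$ of $(0,B)$. The derivative of the second fraction in $\eta$ is bounded below by a positive constant. Hence
\begin{equation}\label{eq:gap}
S_\eta(f)-S_{-\eta}(f)\ge c\eta\epsilon,\qquad0<\eta\le1/2 .
\end{equation}

\medskip\noindent
{\em The laws are close.} Consider two laws $P,P'$ of the form \eqref{eq:model}. Suppose their sign means agree when $\gamma_i$ is outside a set $E$, and differ by at most $2\eta$ when $\gamma_i\in E$. For densities $g_\pm$ and $|t|\le1/2$, put $g_t=\{(1+t)g_++(1-t)g_-\}/2$. Since $g_t\ge(g_++g_-)/4$,
\[
\dH^2(g_t,g_{t'})\le\int\frac{(g_t-g_{t'})^2}{g_t+g_{t'}}\le(t-t')^2\,\dTV(g_+,g_-).
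\]
Condition on the Poisson process and change the sign means one at a time. By the last display, step $i$ moves the law of $B\vee\gamma_i^{-1/\alpha}\xi_i$ by at most $2\eta\sqrt{\delta(\gamma_i)}$ in Hellinger distance. It moves that law by at most $\delta(\gamma_i)$ in total variation. The same bounds hold for the whole vector, since its other terms are independent of $(B,\xi_i)$. As $k\to\infty$, the probability that the terms with $i>k$ affect \eqref{eq:model} tends to zero, because $\gamma_i\to\infty$ and $B_j>0$ for $j\le D'$. So the triangle inequality may be applied to all the steps together.

The $\gamma_i$ form a Poisson process of rate $\epsilon^\alpha$. Removing the conditioning by convexity gives
\begin{align}
\dH^2(P,P')&\le4\eta^2\,\E\Big(\sum_{\gamma_i\in E}\sqrt{\delta(\gamma_i)}\Big)^2=4\eta^2\Big\{\epsilon^\alpha\int_E\delta+\Big(\epsilon^\alpha\int_E\sqrt\delta\Big)^2\Big\},\label{eq:hell}\\
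\dTV(P,P')&\le\epsilon^\alpha\int_E\delta\le C\epsilon^\alpha/T .\label{eq:tv}
\end{align}
Insert the bound of Lemma~\ref{lem:hide} in \eqref{eq:hell}, with $E=(0,\infty)$, $[\gamma_0,\infty)$ and $(0,\gamma_0)$ in turn. As $T\ge1$, this yields
\begin{align}
\dH^2(G_\eta,G_{-\eta})&\le C\eta^2\epsilon^\alpha/T,\label{eq:h1}\\
\dH^2(P_{\pm\eta,\gamma_0},G_{\pm\eta})&\le C\eta^2\epsilon^\alpha T^{-1}(\gamma_0T)^{-2\beta},\label{eq:h2}\\
\dH^2(P_{\eta,\gamma_0},P_{-\eta,\gamma_0})&\le C\eta^2\epsilon^\alpha\gamma_0\qquad(\gamma_0\le1).\label{eq:h3}
\end{align}

\medskip\noindent
{\em Choice of parameters.} Let $x=\min(1,T/N)$ and let $c_1>0$ be small. Take $(\eta,\epsilon)=(c_1\sqrt x,1)$ if $\alpha\le2$, and $(\eta,\epsilon)=(c_1,x^{1/\alpha})$ if $\alpha>2$. In both cases $\eta^2\epsilon^\alpha\le c_1^2T/N$.

If $b_n=1$, let $P_\pm=G_{\pm\eta}$. These laws belong to $\mathcal P(\alpha,\beta,A)$, and \eqref{eq:h1} gives $n\dH^2(P_+,P_-)\le Cc_1^2$.

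If $b_n>1$, let $\gamma_0=1/(Tb_n)$ and $P_\pm=P_{\pm\eta,\gamma_0}$. By \eqref{eq:h2} and \eqref{eq:N}, for every $b\ge1$,
\[
\dH^2(P_{\pm\eta,b\gamma_0},G_{\pm\eta})\le Cc_1^2N^{-1}(b/b_n)^{-2\beta}=Cc_1^2A^2b^{-2\beta}.
\]
So for small $c_1$ the laws $P_\pm$ belong to $\mathcal P(\alpha,\beta,A)$ and have angular measures $S_{\pm\eta}$. By \eqref{eq:h3}, again $n\dH^2(P_+,P_-)\le Cc_1^2$.

Choose $c_1$ small enough that $\dTV(P_+^{\otimes n},P_-^{\otimes n})\le1/4$. Every test between the two laws then has an error probability of at least $3/8$ under one of them. An estimator whose error is below half the gap in \eqref{eq:gap} with probability $3/4$ under both laws would give a better test. Therefore $\mathcal R_n\ge c\eta\epsilon\ge cx^{\min(1/2,1/\alpha)}$. This completes the proofs of Theorems~\ref{thm:main} and \ref{thm:lp}.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

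{\em Upper bound.} Take $m=1$ and suppose $\P(R>r)\le\pi$. Put $R_1=\Gamma_1^{-1/\alpha}\le R$. Then $1-\exp(-r^{-\alpha})\le\pi\le1/2$, so $r^{-\alpha}\le2\pi$. By Proposition~\ref{prop:tau}, $\mu r^{-\alpha}\le CT\pi$. Since $\mathcal B(\pi)\le2$, we may assume that $T\pi$ is so small that $r\ge22\mu^{1/\alpha}$.

Replace the first point of the marked Poisson process by an independent marked Poisson process on $(0,\Gamma_1)$. This produces a copy $R'\ge R^*$ of $R$ that is independent of $(\Gamma_1,\Theta_1)$. We have $R\le R_1+R^*$, and the density of $R_1$ is at most $Cr^{-\alpha-1}$ on $[r/2,r]$. Lemma~\ref{lem:tail} then gives
\begin{align*}
\P(R>r\ge R_1)&\le\P(R^*>r/2)+\P\big(r-\min(R',r/2)<R_1\le r\big)\\
&\le Cr^{-\alpha}\{r^{-\alpha}+\E\min(1,R/r)\}.
\end{align*}
On $\{R_1>r\}$, \eqref{eq:angle} gives $|f(\Theta)-f(\Theta_1)|\le2\min(1,R'/r)$. Also $\E[f(\Theta_1)\mid R_1>r]=S(f)$ and $\P(R>r)\ge\P(R_1>r)\ge r^{-\alpha}/2$. Hence
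\[
\big|\E[f(\Theta)\mid R>r]-S(f)\big|\le C\{r^{-\alpha}+\E\min(1,R/r)\}.
\]
Finally, $\min(1,R/r)\le(Vr^{-\alpha})^q$, and $\E V^q\le C\mu^q$ by Lemma~\ref{lem:tail}. The bias is therefore at most $C(\mu r^{-\alpha})^q\le C(T\pi)^q$.

\medskip\noindent
{\em Lower bound.} The radius of a max-stable vector has no atoms. Indeed, $(1+s)^{1/\alpha}X$ has the law of $X\vee s^{1/\alpha}X'$. This equals $X$ with probability tending to one as $s\downarrow0$, because each coordinate is either a.s.\ positive or a.s.\ zero. Thus, for $r>0$, $\P(R\ge r)\le\P((1+s)^{1/\alpha}R>r)\to\P(R>r)$.

Take the laws $G_{\pm1/2}$ and the function $f$ from Appendix~\ref{app:main}, with $\beta=1$ and $\epsilon^\alpha=c_2\min(1,T\pi)$. By \eqref{eq:tv}, their total variation distance is at most $Cc_2\pi$. Choose $r$ so that the larger of their two exceedance probabilities equals $\pi$. Their conditional laws given $R>r$ are then within $Cc_2$ in total variation. Since $0\le f\le\epsilon$, the two conditional means of $f(\Theta)$ differ by at most $Cc_2\epsilon$. By \eqref{eq:gap}, the two values of $S(f)$ differ by at least $c\epsilon$. For small $c_2$, one of the two laws therefore has bias at least $c\epsilon/4$.\qed

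\end{document}
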